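# MULTIPOINT VARIATIONAL SETS AND THE STRONGEST NECESSARY OPTIMALITY CONDITIONS OF ANY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional vector optimization problems with $C^k$ data, equality constraints, and ordering and constraint cones with nonempty interiors. For every $k$, and without constraint qualifications, we determine the strongest necessary optimality condition that depends only on the derivatives of order at most $k$ at the reference point. It is a multiplier rule which tests a bounded number of nearby points together. For semialgebraic cones and equality constraints of corank at most one, the rule reduces to finitely many polynomial sign conditions on the derivatives, which an algorithm produces. With a single equation, a semialgebraic set constraint is also allowed. Corank one is the exact limit. With two equations the strongest condition is undecidable, both in eight variables when the order is part of the input, and at one fixed order when the dimension is part of the input.

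**Key words.** variational sets, higher-order optimality conditions, vector optimization, degenerate equality constraints, smooth selection, undecidability

**AMS subject classifications.** 90C46, 90C29, 58A20, 14P10, 03D35

## 1. Introduction

A necessary condition of order $k$ tries to reject a candidate point by looking only at approximations of order $k$ of the data. Khanh and Tuan [16] organized many such conditions around a separation of sets in the image space. They asked that the sets be large, so that the condition is strong, that they be computable, and that few assumptions be needed. Their variational sets give conditions of every order, but not for equality constraints [16, Remark 4.1]. Equalities are a real difficulty, because an approximate solution of a degenerate equation need not be close to a solution. Higher-order regularity [3, 6] and bounds on the index of the Hessian [2] give informative conditions in this situation. At order two, Gfrerer [11, 12] also studied whether such conditions are the best possible.

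We ask how far the three requirements of [16] can be met together. Call a $k$-jet *admissible* if it is the jet of some $C^k$ problem at a local solution. Every necessary condition on the $k$-jet holds for all admissible jets, so admissibility is the strongest such condition. We obtain three results about it, in finite dimensions and for cones with nonempty interiors.

First, admissibility is equivalent to a multiplier rule on tuples of boundedly many points (Theorem 3.2). This holds for every order and any number of equations. The main tool is the finiteness principle of Fefferman, Israel and Luli [9].

Second, suppose that the cones are semialgebraic. If there is no set constraint and the Jacobian of the equations has corank at most one, then the admissible jets form a semialgebraic set whose description can be computed. The same holds for one equation and a semialgebraic set constraint (Theorem 3.3). In these cases the theory of each order can be completed.

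Third, no such algorithm exists at corank two, even for scalar problems in eight variables without inequalities, if the order is part of the input. With inequalities and arbitrary dimension, one fixed order suffices (Theorem 3.6). The obstruction comes from the noncommutative fundamental group of the twice punctured plane.

Section 2 introduces the multipoint sets, and Section 3 proves the three theorems. Section 4 gives consequences, an example showing that many points are needed, and comparisons with earlier work. We first fix the terminology.

The Euclidean norm is $|\cdot|$, and $\mathbb S^{q-1}$ is the unit sphere of $\mathbb R^q$. Throughout, $k\ge1$. The *$k$-jet* of a mapping is its Taylor polynomial of degree $k$ at $0$. A *realization* of a $k$-jet is a $C^k$ mapping, defined near $0$, with that jet. Realizations of the zero jet are called *$k$-flat*. A mapping is $k$-flat if it vanishes at $0$, is smooth elsewhere, and its derivatives of each order $i\le k$ are $o(|x|^{k-i})$. On $C^{k-1,1}(\mathbb R^n,\mathbb R^q)$ we use the norm
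$$\|w\|_k=\max_{|\alpha|\le k}\operatorname{ess\,sup}|\partial^\alpha w|.$$

For semialgebraic geometry we refer to [4, 5]. Quantifier elimination and cylindrical decomposition are effective. We also use the following *search principle*. Suppose that a semialgebraic object with a given first-order property exists, the property having real algebraic coefficients. Then such an object exists with real algebraic coefficients, and it can be found by listing and testing all candidates.

## 2. Multipoint variational sets

Let $h$ map a neighborhood of $0\in\mathbb R^n$ into $\mathbb R^q$. Let $\mathbf x=(x_1,\dots,x_m)$ be a tuple of points of this neighborhood, and put $x_0=0$.

DEFINITION 2.1. *Let $B^k(\mathbf x)$ consist of all $(P_1(x_1),\dots,P_m(x_m))$, where $P_0=0,P_1,\dots,P_m$ are polynomial mappings $\mathbb R^n\to\mathbb R^q$ of degree less than $k$ such that*
$$\|\partial^\alpha(P_i-P_j)(x_i)\|_\infty\le|x_i-x_j|^{k-|\alpha|},\qquad 0\le i,j\le m,\quad|\alpha|<k.\tag{2.1}$$
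*The $m$-point variational set of $h$ of order $k$ and tolerance $\varepsilon>0$ is*
$$V^k_\varepsilon(h,\mathbf x)=(h(x_1),\dots,h(x_m))+\varepsilon B^k(\mathbf x).$$

*Remark 2.1.* The set $B^k(\mathbf x)$ is a symmetric polytope, and $B^k(t\mathbf x)=t^kB^k(\mathbf x)$ for $t>0$. For $m=1$, $V^k_\varepsilon(h,\mathbf x)$ is the cube with center $h(x_1)$ and half-side $\varepsilon|x_1|^k$. For larger $m$, it also records that the remainders at close points are correlated. Like the sets of [16], these sets lie in an image space. We do not pass to an upper limit, since the relative distances of the points matter.

PROPOSITION 2.2. *Let $w$ be $k$-flat and $\varepsilon>0$. There is $\delta>0$ such that $((h+w)(x_i))_{i=1}^m\in V^k_\varepsilon(h,\mathbf x)$ for all $m$ and all tuples with $|x_i|\le\delta$.*

*Proof.* Let $P_i$ be the Taylor polynomial of $w$ of degree $k-1$ at $x_i$. Then $P_0=0$. By Taylor's formula, the left side of (2.1) is at most $c(\delta)$ times the right side. Here $c(\delta)$ is a constant multiple of the supremum of the $k$th derivatives of $w$ on $|x|\le\delta$, so $c(\delta)\to0$. □

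PROPOSITION 2.3 [9, 15]. *There are constants $N$ and $L_0$, depending only on $n,k,q$, with the following property. Let $E\subseteq\mathbb R^n$, and let $H(x)\subseteq\mathbb R^q$ be closed and convex for $x\in E$. Suppose that for each $E'\subseteq E$ with at most $N$ points there is $w$ with $\|w\|_k\le1$ and $w(x)\in H(x)$ on $E'$. Then there is $w$ with $\|w\|_k\le L_0$ and $w(x)\in H(x)$ on $E$.*

The principle is proved in [9]. By [15], the value $N=2^{q\binom{n+k}{k}}$ is large enough. We fix this value, although only its computability matters.

For a mapping $\lambda$ with values in $\mathbb S^{q-1}$, define the cone
$$\Lambda(\mathbf x)=\{(v_1,\dots,v_m)\mid\langle\lambda(x_i),v_i\rangle\ge0,\ i=1,\dots,m\}.$$

LEMMA 2.4. *Let $t>0$, let $E\subseteq\{t/2\le|x|\le2t\}$ be compact, and let $\lambda:E\to\mathbb S^{q-1}$ be continuous. Assume that $V^k_\varepsilon(h,\mathbf x)\cap\Lambda(\mathbf x)\ne\emptyset$ for all $\mathbf x\in E^N$. Then there is $w\in C^\infty(\mathbb R^n,\mathbb R^q)$ such that*
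$$\langle\lambda,h+w\rangle>0\ \text{ on }E,\qquad|\partial^\alpha w|\le L\varepsilon t^{k-|\alpha|}\ \text{ for }|\alpha|\le k,$$
*where $L$ depends only on $n,k,q$.*

*Proof.* Replacing $h(x)$ by $t^{-k}h(tx)$ and rescaling $E$ and $\lambda$, we may assume that $t=1$. Put
$$H(x)=\{v\mid\langle\lambda(x),h(x)+v\rangle\ge0\}.$$
For $\mathbf x\in E^N$, the assumption gives polynomials satisfying (2.1) with $\varepsilon P_i(x_i)\in H(x_i)$. Taking $j=0$ in (2.1) gives $\|\partial^\alpha P_i(x_i)\|_\infty\le2^k$. Whitney's extension theorem [19, Chapter VI] therefore yields a mapping of norm at most $L_1\varepsilon$ with values $\varepsilon P_i(x_i)$ at the $x_i$, where $L_1=L_1(n,k,q)$. By Proposition 2.3, there is $w_0$ with $\|w_0\|_k\le L_0L_1\varepsilon$ and $w_0(x)\in H(x)$ on $E$.

Since $\lambda$ is continuous on a compact set, there is a smooth compactly supported $\lambda_1$ with $\langle\lambda,\lambda_1\rangle\ge1$ on $E$. Choose $s>0$ with $s\|\lambda_1\|_k\le\varepsilon$. Then $\langle\lambda,h+w_0+s\lambda_1\rangle\ge s$ on $E$. Mollification does not increase the norm, and the mollifications of $w_0+s\lambda_1$ converge uniformly. A sufficiently fine one is the required $w$. □

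## 3. Main results

Let $Y$ and $Z$ be Euclidean spaces. Let $C\subsetneq Y$ and $D\subseteq Z$ be closed convex cones with nonempty interiors, and let $S\subseteq\mathbb R^n$ be closed. For $C^k$ mappings $f,g,h$ with values in $Y,Z,\mathbb R^q$, where $q\ge1$, consider
$$\text{(P)}\qquad\min f(x),\quad\text{s.t. }x\in S,\ g(x)\in-D,\ h(x)=0.$$
We assume that $0$ is feasible and $f(0)=0$. The *corank* is $q-\operatorname{rank}h'(0)$.

The point $0$ is *locally weakly efficient* if no feasible $x$ near $0$ has $f(x)\in-\operatorname{int}C$. It is *locally strictly efficient* if no feasible $x\ne0$ near $0$ has $f(x)\in-C$. With $S,C,D$ fixed, the $k$-jet of $(f,g,h)$ is *admissible* if $0$ is locally weakly efficient for some realization of it.

Fix $e\in\operatorname{int}(C\times D)$ with rational coordinates, and put
$$\varphi(x)=\min\{s\in\mathbb R\mid(f,g)(x)\in se-C\times D\}.$$
This is the usual Gerstewitz scalarization, a Lipschitz function of $(f,g)(x)$. We have $\varphi(x)\le0$ exactly when $(f,g)(x)\in-C\times D$, and $\varphi(x)<0$ exactly when $(f,g)(x)\in-\operatorname{int}(C\times D)$. Here $-C\times D$ stands for $-(C\times D)$. The function $\tilde\varphi$ of any other realization satisfies $\tilde\varphi-\varphi=o(|x|^k)$. The *descent sets* are
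$$M(\varepsilon,\delta)=\{x\in S\mid0<|x|\le\delta,\ \varphi(x)\le-\varepsilon|x|^k\}.$$

DEFINITION 3.1. *The $m$-point multiplier rule $(\mathrm R_m)$ of order $k$ holds if there is a mapping $\lambda:\mathbb R^n\to\mathbb S^{q-1}$ such that, for every $\varepsilon>0$ and some $\delta>0$,*

(a) *the restriction of $\lambda$ to $M(\varepsilon,\delta)$ is continuous;*

(b) *$V^k_\varepsilon(h,\mathbf x)\cap\Lambda(\mathbf x)\ne\emptyset$ for all $\mathbf x\in M(\varepsilon,\delta)^m$.*

By the minimax theorem, (b) has the following dual form: for all such $\mathbf x$ and all $s_1,\dots,s_m\ge0$,
$$\sum_is_i\langle\lambda(x_i),h(x_i)\rangle\ge-\varepsilon\max_{v\in B^k(\mathbf x)}\sum_is_i\langle\lambda(x_i),v_i\rangle.$$

THEOREM 3.2. *The following statements are equivalent.*

(i) *The $k$-jet of $(f,g,h)$ is admissible.*

(ii) *The rule $(\mathrm R_N)$ of order $k$ holds.*

(iii) *The point $0$ is locally strictly efficient for some realization of this jet.*

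*In particular, $(\mathrm R_N)$ may be checked on the Taylor polynomials. It implies every condition on the $k$-jet that is necessary for local weak efficiency, or for local strict efficiency, in all $C^k$ problems with the given $S,C,D$.*

*Proof.* Clearly (iii) implies (i).

Assume (i), and let $0$ be locally weakly efficient for the realization $(\tilde f,\tilde g,\tilde h)$. Put $\lambda=\tilde h/|\tilde h|$ where this is defined, and extend $\lambda$ arbitrarily. Given $\varepsilon$, for small $\delta$ we have $\tilde\varphi<0$ on $M(\varepsilon,\delta)$. Weak efficiency then forces $\tilde h\ne0$ on this set, which gives (a). By Proposition 2.2, after decreasing $\delta$, the tuple $(\tilde h(x_i))_i$ belongs to the intersection in (b). Thus (ii) holds.

Assume (ii), and put $t_j=2^{-j}$. Conditions (a) and (b) persist when $\delta$ decreases. Hence there is a positive nonincreasing sequence $\varepsilon_j\to0$ such that they hold for $(\varepsilon_j,2t_j)$ whenever $j\ge j_0$. Apply Lemma 2.4 to the compact set
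$$E_j=\{x\in M(\varepsilon_j,2t_j)\mid|x|\ge t_j/2\},$$
and call the resulting mapping $w_j$.

Choose a smooth $\chi\ge0$, supported in $\{1/2<|x|<2\}$, such that $\sum_{j\in\mathbb Z}\chi(x/t_j)=1$ for $x\ne0$. Set
$$w(x)=\sum_{j\ge j_0}\chi(x/t_j)w_j(x),\qquad\beta(x)=\sum_{j\ge j_0}\chi(x/t_j)\varepsilon_{j-1}|x|^k.$$
At each point at most two indices are active, and they are consecutive. So the derivatives of $w$ and $\beta$ of order $i\le k$ are $o(|x|^{k-i})$, and both are $k$-flat. Consider the realization
$$(\tilde f,\tilde g)=(f,g)+\beta e,\qquad\tilde h=h+w.$$
Let $x\in S\setminus\{0\}$ be small, with $\tilde f(x)\in-C$ and $\tilde g(x)\in-D$. Then $\varphi(x)\le-\beta(x)$. If $i$ and $j$ are active at $x$, then $\varepsilon_{i-1}\ge\varepsilon_j$. Hence $\beta(x)\ge\varepsilon_j|x|^k$ and $x\in E_j$ for every active $j$. Therefore
$$\langle\lambda(x),\tilde h(x)\rangle=\sum_j\chi(x/t_j)\langle\lambda(x),h(x)+w_j(x)\rangle>0.$$
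So $x$ is not feasible, and (iii) follows. □

At corank at most one, the unknown mapping $\lambda$ can be eliminated.

THEOREM 3.3. *Let $S,C,D$ be semialgebraic sets given by formulas with rational coefficients. Consider either of the following classes of $k$-jets:*

(i) *all jets, when $q=1$;*

(ii) *the jets of corank at most one, when $q$ is arbitrary and $S=\mathbb R^n$.*

*The admissible jets of the class form a semialgebraic set. An algorithm computes a quantifier-free formula for this set from $k$, the dimensions, and the formulas for $S,C,D$.*

*Proof.* (i) Take the Taylor polynomials as data, and let $J$ be their vector of coefficients. Let $T(J,\varepsilon,\delta)$ be the statement that some $\lambda:M(\varepsilon,\delta)\to\{-1,1\}$ satisfies (a) and (b) with $m=N$.

We first express $T$ by a first-order formula. Compute a cylindrical decomposition adapted to
$$\{(J,\varepsilon,\delta,x)\mid\varepsilon,\delta>0,\ x\in M(\varepsilon,\delta)\},$$
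with the coordinates of $x$ last. Let this set consist of $r$ cells. The fiber of each cell over $(J,\varepsilon,\delta)$ is empty or connected. So every continuous sign function on $M(\varepsilon,\delta)$ comes from one of the $2^r$ assignments of signs to the cells. For a fixed assignment, continuity is a first-order statement. So is (b), which involves $N$ points and finitely many polynomial coefficients. Thus $T$ is a finite disjunction of computable first-order formulas.

We claim that $(\mathrm R_N)$ is equivalent to
$$\forall\varepsilon>0\ \ \exists\delta>0:\ T(J,\varepsilon,\delta).\tag{3.1}$$
The rule clearly implies (3.1). For the converse we must make $\lambda$ independent of $\varepsilon$.

Let $G_i$ be the set of sign functions satisfying (a) and (b) on $M(1/i,\delta)$ for some $\delta$, two being identified if they agree for a smaller $\delta$. By (3.1), $G_i$ is nonempty. It has at most $2^r$ elements, because finitely many distinct elements have distinct representatives with a common $\delta$. Since
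$$M(1/i,\delta)\subseteq M(1/(i+1),\delta),\qquad V^k_{1/(i+1)}(h,\mathbf x)\subseteq V^k_{1/i}(h,\mathbf x),$$
restriction maps $G_{i+1}$ into $G_i$. König's lemma gives a compatible sequence $\lambda_i\in G_i$.

Choose representatives and radii $\delta_1>\delta_2>\cdots$ such that $\lambda_i$ satisfies (a) and (b) on $M(1/i,\delta_i)$ and agrees with $\lambda_j$ on $M(1/j,\delta_i)$ for all $j<i$. These functions agree on the overlaps of their domains. Their union, extended by $1$, satisfies Definition 3.1. This proves the claim. Theorem 3.2 and quantifier elimination in (3.1) now give (i).

(ii) It suffices to treat the jets for which a given minor of $h'(0)$ of size $q-1$ is nonzero. After renumbering, write $x=(x',x'')$ and solve the first $q-1$ equations as $x''=\psi(x')$, with $\psi$ of class $C^k$. If no variable $x'$ remains, $0$ is an isolated feasible point and the jet is admissible. Otherwise (P) is locally equivalent to the problem with data
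$$(f,g,h_q)(x',\psi(x')),$$
which has one equation. By implicit differentiation, its $k$-jet is a computable rational function of $J$, whose denominators are powers of the minor.

If $J$ is admissible, so is the reduced jet. Conversely, any realization of the reduced jet differs from the displayed data by a $k$-flat mapping $w(x')$. Adding $w(x')$ to $(f,g,h_q)$ gives a realization of $J$ with that reduced problem. Hence $J$ is admissible exactly when the reduced jet is, and (i) applies. □

We turn to corank two. Consider finite systems with integer coefficients of the form
$$\xi_0=1,\qquad\sum_{i,j=0}^{\nu}m^l_{ij}\xi_i\xi_j=0\quad(l=1,\dots,l_0).\tag{3.2}$$
Every Diophantine equation can be put in this form by introducing unknowns for products. Hence solvability of (3.2) in integers is undecidable [18]. Since the solvable systems are recursively enumerable, the unsolvable ones are not.

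We translate (3.2) into a selection problem in the plane. Identify $\mathbb R^2$ with $\mathbb C$, and let $\Delta\subset\mathbb R^6$ be the standard five-dimensional simplex. For $y\in\mathbb C$ and
$$\theta=(r_+,r_-,r_0,p)\in\Theta:=[0,5]^3\times\{p\in\mathbb C\mid|p|\le2\},$$
put
$$\mu(\theta,y)=\min\{4-|y|,\ r_++|y-1|,\ r_-+|y+1|,\ r_0+1-|y-p|\}.$$
The next proof expresses multiplication through commuting words and their exponent sums. This idea comes from the theory of word equations with counting constraints; see Ciobanu and Garreta [8].

LEMMA 3.4. *From a system (3.2) one can compute a continuous semialgebraic mapping $\theta:\Delta\to\Theta$ with the following properties.*

(i) *If (3.2) has an integer solution, then there is a continuous $c:\Delta\to\mathbb C$ with $\mu(\theta(z),c(z))\ge1$ for all $z$.*

(ii) *If there is a continuous $c:\Delta\to\mathbb C$ with $\mu(\theta(z),c(z))>0$ for all $z$, then (3.2) has an integer solution.*

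*Proof.* Let $K_0$ be a one-point union of circles $\gamma_0,\dots,\gamma_\nu$ and tori $T_{ij}$, $0\le i,j\le\nu$. Let $a_{ij},b_{ij}$ be the standard based loops of $T_{ij}$. Form $K_+$ from $K_0$ by attaching discs along all the words
$$a_{ij}\gamma_0^{-1},\qquad b_{ij}\gamma_i^{-1}.\tag{3.3}$$
Form $K_-$ from $K_0$ by attaching discs along all the words
$$a_{ij}\gamma_j^{-1},\qquad b_{i0}\gamma_i^{-1},\qquad\prod_{i,j}b_{ij}^{\,m^l_{ij}}.\tag{3.4}$$
The union $K=K_+\cup K_-$, glued along $K_0$, is a finite two-dimensional polyhedron. By general position it embeds piecewise linearly in $\Delta$. Triangulate $\Delta$ so that $K_+$, $K_-$ and $\gamma_0$ are subcomplexes. After a barycentric subdivision they are full: each contains every simplex whose vertices all belong to it. These constructions are effective.

Write $z_v$ for the barycentric coordinate of $z$ at a vertex $v$ of this triangulation. Some $z_v$ is at least $1/6$, so
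$$\pi(z)=\frac{\sum_v\max\{z_v-1/7,0\}\,v}{\sum_v\max\{z_v-1/7,0\}}$$
is well defined and continuous. It maps each simplex into itself. For a full subcomplex $Q$, put
$$r_Q(z)=\min\Big\{5,\ 35\sum_{v\notin Q}z_v\Big\}.$$
Then $r_Q=0$ on $Q$, and $r_Q(z)<5$ implies $\pi(z)\in Q$.

Let $\omega_\pm$ be the counterclockwise loops, based at $0$, along the circles $|y\mp1|=1$. Let $E$ be the union of these two circles. It lies in both annuli
$$U_\pm=\{y\mid|y|\le3,\ |y\mp1|\ge1\}.$$
By the semialgebraic Tietze theorem and the search principle, we can find a continuous semialgebraic $c_0:\Delta\to\{|y|\le2\}$ whose restriction to $\gamma_0$ traces $\omega_+\omega_-$. Define
$$\theta=(r_{K_+},\,r_{K_-},\,r_{\gamma_0},\,c_0\circ\pi).$$

(i) Let $\xi$ solve (3.2). Define $\hat c$ on the loops of $K_0$, with $\hat c=c_0$ on $\gamma_0$, by
$$\gamma_i\mapsto(\omega_+\omega_-)^{\xi_i},\qquad a_{ij}\mapsto\omega_+\omega_-^{\xi_j},\qquad b_{ij}\mapsto(\omega_+\omega_-^{\xi_j})^{\xi_i}.$$
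The images of $a_{ij}$ and $b_{ij}$ commute in $\pi_1(E)$, so $\hat c$ extends to a mapping $K_0\to E$. The images of the words (3.3) have winding number zero about $1$. Those of (3.4) have winding number zero about $-1$. Hence $\hat c$ extends over the discs, with $\hat c(K_\pm)\subseteq U_\pm$. By Tietze's theorem it extends to $\Delta$ with $|\hat c|\le3$.

Put $c=\hat c\circ\pi$. We check the terms of $\mu$. The first is at least $1$. If $r_{K_\pm}<5$, then $|c\mp1|\ge1$, so the second and third are always at least $1$. If $r_{\gamma_0}<5$, then $c=c_0\circ\pi$. In every case $|c-c_0\circ\pi|\le5$. So the fourth term is at least $1$ too.

(ii) The assumption implies that $c\ne1$ on $K_+$ and $c\ne-1$ on $K_-$. For a loop $\gamma$ in $K_0$, let $W_\pm(\gamma)$ be the winding number of $c\circ\gamma$ about $\pm1$. Then $W_+$ vanishes on the words (3.3), and $W_-$ vanishes on the words (3.4).

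On $\gamma_0$ we have $|c-c_0\circ\pi|<1\le|c_0\circ\pi\mp1|$. Also, the restriction of $\pi$ to $\gamma_0$ is homotopic to the identity within $\gamma_0$. Hence $W_\pm(\gamma_0)=1$. Put $\xi_i=W_+(\gamma_i)$ and $\xi_i'=W_-(\gamma_i)$. The attached discs give
$$W_+(a_{ij})=1,\qquad W_-(a_{ij})=\xi_j',\qquad W_+(b_{ij})=\xi_i.$$
The images of $a_{ij}$ and $b_{ij}$ commute in the free group $\pi_1(\mathbb C\setminus\{-1,1\})$. They are therefore powers of one element, and their vectors $(W_+,W_-)$ are proportional. Thus
$$W_-(b_{ij})=\xi_i\xi_j'.$$
The second family in (3.4) now gives $\xi_i'=\xi_i$. The third shows that $\xi$ solves (3.2). □

LEMMA 3.5. *There are a polynomial $P$ on $\mathbb R^5\times\mathbb R^2$ with rational coefficients and a rational $\eta>0$ such that, for $\theta\in\Theta$, $|\theta'-\theta|\le\eta$ and $y\in\mathbb R^2$,*
$$\mu(\theta,y)\ge1\ \Rightarrow\ P(\theta',y)\ge1,\qquad\mu(\theta,y)\le0\ \Rightarrow\ P(\theta',y)\le-1.$$

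*Proof.* Choose a rational polynomial $P_0$ within $1/2$ of $6\mu-3$ on $\Theta\times\{|y|\le6\}$. Choose $\eta$ so that, on this set, changing $\theta$ by at most $\eta$ changes $P_0$ by at most $1/2$. Put $P=P_0-(|y|^2/25)^j$. Since $\mu\ge1$ forces $|y|\le3$, both implications hold for $|y|\le6$. For large $j$, we also have $P(\theta',y)\le-1$ for all $|y|\ge6$ and all the $\theta'$ in question. □

THEOREM 3.6. *Fix $q\ge2$. Consider scalar problems* (P) *with $C=\mathbb R_+$, $S=\mathbb R^n$, $q$ equations and $h'(0)=0$. The nonadmissible jets with rational coefficients are not recursively enumerable, and so admissibility is undecidable, in each of the following cases.*

(i) *There are $n=q+6$ variables and no inequalities, and $k$ is part of the input.*

(ii) *The order is a certain absolute constant $k_0$, the cone $D$ is a nonnegative orthant, and the numbers of variables and inequalities are part of the input.*

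*Proof.* From a system (3.2) we compute a jet which is admissible exactly when the system is solvable. Let $\theta$, $P$ and $\eta$ be as in Lemmas 3.4 and 3.5.

*Step 1: the base.* We construct a function $\ell$ on some $\mathbb R^{n'}$, positively homogeneous of degree one, and homogeneous inequalities $g(x)\le0$. They will satisfy $\ell(x)>0$ whenever $x\ne0$ and $g(x)\le0$, and
$$\Omega=\{u\mid\ell(u)=1,\ g(u)\le0\}$$
will be compact. We also construct a rational polynomial mapping $A:\mathbb R^{n'}\to\mathbb R^5$ and continuous mappings $\sigma:\Omega\to\Delta$ and $\tau:\Delta\to\Omega$ such that
$$|A-\theta\circ\sigma|\le\eta\ \text{ on }\Omega,\qquad|A\circ\tau-\theta|\le\eta\ \text{ and }\ g\circ\tau<0\ \text{ on }\Delta.\tag{3.5}$$

In case (i), take $n'=6$, $\ell(x)=|x|$ and no inequalities. Put $\sigma(u)=(u_i^2)_i$ and $\tau(z)=(\sqrt{z_i})_i$. By the Weierstrass theorem there is a rational polynomial mapping $A_0$ within $\eta$ of $\theta$ on $\Delta$, and it can be found by listing and testing. Set $A=A_0\circ\sigma$.

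In case (ii), take an iterated barycentric subdivision of $\Delta$ so fine that $\theta$ varies by at most $\eta/4$ on each simplex. Let it have $n'$ vertices. Identify it with a subcomplex of the standard simplex of $\mathbb R^{n'}$, with vertices $e_i$. Choose a rational linear mapping $A$ with $|Ae_i-\theta(e_i)|\le\eta/4$. Then $|A-\theta|\le\eta/2$ on this subcomplex. Choose a rational $\kappa\in(0,1/n')$ with $2n'\kappa\max_i|Ae_i|\le\eta/2$. Put $\ell(x)=\sum_ix_i$ and impose
$$-x_i\le0\quad(i=1,\dots,n'),\qquad\sum_{i<j,\ ij\text{ not an edge}}x_ix_j-\kappa^2\ell(x)^2\le0.$$
For $u\in\Omega$, the indices with $u_i>\kappa$ form a nonempty set of pairwise adjacent vertices. In a barycentric subdivision such vertices span a simplex. Let $\sigma(u)$ be the vector $(\max\{u_i-\kappa,0\})_i$ divided by the sum of its entries. It lies in the subcomplex, and $\|\sigma(u)-u\|_1\le2n'\kappa$. This gives the first part of (3.5). The rest holds for $\tau(z)=(1-s)z+s(1/n',\dots,1/n')$ with small $s>0$.

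*Step 2: the jet.* The variables are $(x,y)\in\mathbb R^{n'}\times\mathbb R^q$. We regard $\mathbb R^2$ as a coordinate plane in $\mathbb R^q$, and let $P$ ignore the remaining coordinates of $y$. Let $d\ge2$ be an even integer greater than twice the degree of $P(A(u),y)$. In case (ii), take $d=2\deg P+2$, which does not depend on the system. Put $k=d+1$ and
$$f(x,y)=\ell(x)^d\,P\Big(A\Big(\frac{x}{\ell(x)}\Big),\frac{y}{\ell(x)^2}\Big),\qquad h(x,y)=\ell(x)^d\,y.$$
A monomial $u^\alpha y^\beta$ of $P(A(u),y)$ contributes $\ell^{\,d-|\alpha|-2|\beta|}x^\alpha y^\beta$ to $f$. The exponent of $\ell$ is positive, and it is even in case (i). Hence $f,g,h$ are rational polynomials of degree at most $k$, with $f(0,y)=0$ and $h'(0)=0$. They define our $k$-jet.

*Step 3: a solution makes the jet admissible.* Take $c$ from Lemma 3.4(i). By (3.5) and Lemma 3.5,
$$P(A(u),c(\sigma(u)))\ge1\quad\text{on }\Omega.$$
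Radial projection embeds $\Omega$ in the unit sphere. Approximate the continuous mapping $u/|u|\mapsto c(\sigma(u))/|u|^2$ by a polynomial mapping $b$. Put $\Gamma(x)=|x|^2b(x/|x|)$ and $\Gamma(0)=0$. If the approximation is close enough, then $P(A(u),\Gamma(u))>0$ on $\Omega$.

The mapping $\ell^d\Gamma$ is smooth for $x\ne0$ and positively homogeneous of degree $k+1$, so it is $k$-flat. Thus $f$, $g$ and
$$\tilde h(x,y)=\ell(x)^d(y-\Gamma(x))$$
realize the jet. At a feasible point with $x=0$ we have $f=0$. At a feasible point with $x\ne0$ we have $u=x/\ell(x)\in\Omega$ and $y=\ell(x)^2\Gamma(u)$, so
$$f(x,y)=\ell(x)^dP(A(u),\Gamma(u))>0.$$
Therefore $0$ is a minimizer.

*Step 4: admissibility gives a solution.* Let $0$ be a local minimizer for a realization $(\tilde f,\tilde g,\tilde h)$. As $t\to0^+$, the mappings
$$w_t(u,v)=t^{-k}(\tilde h-h)(tu,tv)$$
and their first derivatives tend to zero uniformly on bounded sets. For $u\in\Omega$,
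$$t^{-k}\tilde h(tu,tv)=v+w_t(u,v).$$
For small $t$, the mapping $v\mapsto-w_t(u,v)$ is a contraction of the closed unit ball, uniformly in $u\in\Omega$. Its fixed point $v_t(u)$ depends continuously on $u$.

For $z\in\Delta$, the point $(t\tau(z),tv_t(\tau(z)))$ satisfies $\tilde h=0$. For small $t$ it also satisfies the inequalities. Indeed, $g\circ\tau<0$ on a compact set, the components of $g$ are homogeneous of degree at most two, and $\tilde g-g=o(t^k)$ at these points, with $k\ge3$. So $\tilde f\ge0$ at these points. With $c(z)=v_t(\tau(z))/t$, this reads
$$t^dP(A(\tau(z)),c(z))+o(t^k)\ge0,$$
uniformly in $z$. Fix $t$ so small that $P(A(\tau(z)),c(z))>-1$ on $\Delta$. By (3.5) and Lemma 3.5, $\mu(\theta(z),c(z))>0$ on $\Delta$. Lemma 3.4(ii) gives an integer solution of (3.2). □

## 4. Corollaries

Theorems 3.3 and 3.6 together locate the boundary of computability.

COROLLARY 4.1. *Consider rational jets of a fixed corank $r$, with $S=\mathbb R^n$ and with nonnegative orthants as cones. Let the order and the dimensions be part of the input. Then admissibility is decidable if and only if $r\le1$.*

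COROLLARY 4.2. *Take any recursively enumerable list of algorithmically checkable conditions, each of which concerns the $k$-jet for some $k$ and is necessary for local minimality in $C^k$ problems. Then, for some $k$, there is a rational $k$-jet with eight variables and two equations which passes all listed conditions of order at most $k$, although none of its realizations has a local minimum at $0$.*

*Proof.* An admissible $k$-jet passes all these conditions. If every nonadmissible jet failed one, running the tests would enumerate the nonadmissible jets. This contradicts Theorem 3.6(i). □

In the decidable cases, the gap between necessary and sufficient conditions can be computed exactly. This is the division of jets into positive, negative and neutral ones considered by Arnold [1].

COROLLARY 4.3. *Under the assumptions of Theorem 3.3, one can compute a semialgebraic partition of the class into three sets: the jets for which $0$ is locally weakly efficient for all realizations, for none, and for some but not all.*

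*Proof.* The second set is given by Theorem 3.3. We show that the first is described by the first-order condition
$$\exists\,\varepsilon,\delta>0:\quad\max\{\varphi(x),|h(x)|\}\ge\varepsilon|x|^k\quad\text{for }x\in S,\ |x|\le\delta.\tag{4.1}$$
The argument is the familiar one from the theory of sufficient jets [17].

Condition (4.1) is preserved by $k$-flat changes of the data and implies local strict efficiency. If it fails, there are $x_j\in S\setminus\{0\}$ with $|x_{j+1}|\le|x_j|/4$ and $\max\{\varphi(x_j),|h(x_j)|\}\le|x_j|^k/j$. Take a smooth $\psi$ supported in $\{|u|<1/2\}$ with $\psi(0)=1$. The mapping
$$\sum_j\psi\Big(\frac{x-x_j}{|x_j|}\Big)\Big(\frac{2|x_j|^k}{j}\,e,\ h(x_j)\Big)$$
is $k$-flat, and its terms have disjoint supports. Subtracting it from $(f,g,h)$ gives a realization with $\tilde\varphi(x_j)<0$ and $\tilde h(x_j)=0$ for all $j$. For this realization $0$ is not locally weakly efficient. □

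For one polynomial equation, we can also tell whether any order will reject the point.

COROLLARY 4.4. *Let $q=1$, let $f,g,h$ be polynomial, and let $S,C,D$ be semialgebraic. Put $F_r=\{x\in S\mid|x|=r,\ \varphi(x)<0\}$. The jets of all orders are admissible if and only if, for all small $r>0$, $h$ does not take both signs on any connected component of $F_r$.*

*Proof.* By Hardt's triviality theorem [5], for some $r_0>0$ there is a semialgebraic homeomorphism
$$H:F_{r_0}\times(0,r_0]\to F:=\bigcup_{0<r\le r_0}F_r$$
such that $|H(x,r)|=r$ and $h(H(x,r))$ has the sign of $h(x)$.

Suppose that no component carries both signs. Put $\lambda=-1$ on the components of $F$ where $h$ takes a negative value, and $\lambda=1$ elsewhere. Then $\lambda$ is continuous on $F$ and $\lambda h\ge0$ there. So $(\mathrm R_N)$ holds at every order, with $v_i=h(x_i)$, and Theorem 3.2 applies.

Otherwise, join two points of opposite signs by a semialgebraic path in $F_{r_0}$, and transport it to $F_r$ by $H$. The minimum of $-\varphi$ on this path and the values of $|h|$ at its ends are positive semialgebraic functions of $r$. They exceed $r^k$ for some $k$ and all small $r$. Every realization of the $k$-jet then has $\tilde\varphi<0$ on the path and a zero of $\tilde h$ on it, for small $r$. So this jet is not admissible. □

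The next example shows that at order $k$ the rule must in general test more than $k$ points.

EXAMPLE 4.1. In $\mathbb R^3$, with coordinates $(t,z,y)$, put $s_i=(-1)^{k-i}$ and
$$S_i=\{(t,it^2,y)\mid0\le t\le1,\ 0\le s_iy\le t\},\qquad S=S_0\cup\dots\cup S_k.$$
Take $C=\mathbb R_+$, $f=-t$, $h=yt^{k-1}-z^k$, and no inequalities.

Let $\lambda=s_i$ on $S_i\setminus\{0\}$. Any $k$ points of $S$ lie on at most $k$ of the sheets. Choose a polynomial $Q$ of degree less than $k$ with $Q(i)=i^k$ at the corresponding indices. The polynomial $w=t^{2k}Q(z/t^2)$ is $k$-flat, and $\lambda(h+w)=\lambda yt^{k-1}\ge0$ on those sheets. Only finitely many $w$ are needed, so Proposition 2.2 shows that $(\mathrm R_k)$ holds.

Nevertheless, the jet is not admissible. Suppose that a realization has a local minimum at $0$. Near $0$ we have $\tilde f<0$ on $S\setminus\{0\}$, so $\tilde h$ has no zero there. For small $t>0$, $\tilde h(t,it^2,s_it)$ has the sign $s_i$, and hence so does $\tilde h(t,it^2,0)$. By the mean value theorem for finite differences,
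$$0<\sum_{i=0}^ks_i\binom ki\tilde h(t,it^2,0)=t^{2k}\,\partial_z^k\tilde h(t,\zeta,0)$$
for some $\zeta\in[0,kt^2]$. This is impossible for small $t$, since $\partial_z^k\tilde h(0)=-k!$.

*Remark 4.1.* If there are no equations, the correction $\beta e$ in the proof of Theorem 3.2 shows that a jet is admissible exactly when, for each $\varepsilon$, some $M(\varepsilon,\delta)$ is empty. Equivalently, with the Painlevé–Kuratowski upper limit,
$$\Big(\limsup_{x\to0,\ x\in S\setminus\{0\}}|x|^{-k}\big((f,g)(x)+C\times D\big)\Big)\cap-\operatorname{int}(C\times D)=\emptyset.$$
This is a separation of the kind used in [16], with the scale $t$ tied to $|x|^k$. Thus single sequences suffice in that setting. Equalities create the need for several points.

*Remark 4.2.* The closest published undecidability result that we know is due to Franek and Krčál [10] and rests on [7]. It concerns zeros of piecewise linear mappings that survive all continuous perturbations of a given size. That problem is undecidable for an odd number $q\ge3$ of equations, but decidable for $q=2$, where it reduces to extending a mapping into a circle. Theorem 3.6 has a different source. Control of first derivatives makes the solution set in Step 4 a graph, and this graph must avoid two obstacles in each plane. The topological facts used in Lemma 3.4 are elementary and can be found in [13, 14].

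*Remark 4.3.* The algorithm of Theorem 3.3 uses quantifier elimination with very many variables, and no practical efficiency is claimed. The theorems concern realizations of finite smoothness, and do not characterize the jets of $C^\infty$ or analytic problems at local solutions. We also leave open whether, at corank two or more, the admissible jets form a semialgebraic set when the order and all dimensions are fixed.
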